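# A note on the limits of least squares rank selection under martingale difference errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Chan (2016) stated that their sparse reduced-rank estimator identifies the rank of a stationary time-series regression whose errors are ergodic martingale differences with finite variance. We determine what least squares can achieve under these assumptions, for a stable vector autoregression with fixed dimension and fixed maximal lag. No rule based on sample means and second moments up to that lag, computed on a fixed number of consecutive blocks, is consistent for the rank or the order throughout this class. For thresholding and for information criteria with regular penalty sequences, we characterize the sets of sample sizes along which rank selection can fail. The penalty $n/(\log n)^2$ is almost surely correct outside a set of logarithmic density zero, whereas $n/(\log n)^{2+\varepsilon}$ can overestimate the rank with probability tending to one. Tuning by the largest regressor norm restores consistency.

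**Keywords:** Impossibility theorem; information criterion; martingale difference; rank selection; vector autoregressive model

## 1. Introduction

In multivariate time-series analysis, two structural questions usually precede forecasting: (I) how many linear combinations of the past carry the predictive information, and (II) which lags and variables enter them. In a vector autoregressive (VAR) model, (I) concerns the rank of the coefficient matrix (Reinsel and Velu 1998), and (II) concerns its order and sparsity. Chen et al. (2012) introduced reduced-rank regression with a sparse singular value decomposition (RSSVD), and Chen and Chan (2016) extended it to unknown rank and to VAR models. Uematsu et al. (2019) developed an orthogonality-constrained method. Like the classical information criteria, these estimation criteria use the data only through sample second moments.

Chen and Chan (2016, section 3.2) derived their selection results for independent errors. They then stated that the results extend to stationary ergodic series with martingale difference errors of finite variance. This is weaker than the usual assumptions for order and rank selection, which involve bounded conditional moments or at least four unconditional moments (Hannan and Quinn 1979; Pötscher 1989; Nielsen 2006; Cavaliere et al. 2018). The difficulty is that the product of a regressor and an error may have infinite variance. For GARCH-type errors without a fourth moment, sample autocorrelations and least squares estimates are known to converge more slowly than $n^{-1/2}$ (Davis and Mikosch 1998; Zhang and Ling 2015). A particular penalty can thus be too small for a particular process. This leaves open whether a larger penalty, data-driven tuning, or another criterion would give the stated result.

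Here, we show that no function of the sample second moments does so. Any such rule that is consistent for Gaussian models can be made to report any prescribed overestimate of the rank or order, with probability tending to one along a subsequence (Theorem 3.2.1). We then show that a suitably penalized rule can fail only rarely, and we characterize the possible sets of failing sample sizes (Theorem 4.2.1). Among regular penalties, the smallest order that works outside a set of logarithmic density zero is $n/(\log n)^2$. By comparison, the minimal penalty of Hannan and Quinn (1979) is of order $\log\log n$. Finally, one additional statistic restores consistency (Theorem 5.1).

Several devices are borrowed. Rare values that compensate a mean go back to Bahadur and Savage (1956). Stagewise constructions against a given test are standard in the study of discernibility (Dembo and Peres 1994; Nobel 2006; Ryabko 2010). In the negative results of that literature no procedure succeeds. Here the rank is consistently estimable, so we have to match the law of the second moments while the laws of the full samples remain far apart. Our maximal inequality uses a truncation in the style of Pruitt (1981). The remedy in section 5 is related to self-weighting (Ling 2007), but leaves the least squares loss unchanged.

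## 2. Reduced-rank VAR setup

Fix $q,h\ge1$. We observe $y_{1-h},\dots,y_n\in\mathbb R^q$ from

$$y_t=A_1y_{t-1}+\dots+A_hy_{t-h}+e_t=C^\top x_t+e_t,\tag{1}$$

where $x_t=(y_{t-1}^\top,\dots,y_{t-h}^\top)^\top$ and $C=(A_1,\dots,A_h)^\top$. The matrix $C$ is *stable*, meaning that $\det(I-\sum_lA_lz^l)\neq0$ for $|z|\le1$. We take the stationary solution $y_t=\sum_{j\ge0}\Psi_je_{t-j}$, written $y=\Psi*e$, where $\|\Psi_j\|=O(\rho^j)$ for some $\rho\in(0,1)$. The rank is $r^*=\operatorname{rank}(C)$. The order $h^*$ is the last $l$ with $A_l\ne0$, or zero if $C=0$.

We consider the following conditions.

**M1.** The process $\{e_t\}$ is strictly stationary and ergodic, with finite positive-definite covariance matrix $\Sigma$.

**M2.** $E(e_t\mid\mathcal F_{t-1})=0$, where $\mathcal F_t=\sigma(e_s:s\le t)$.

A model satisfying M1 and M2 is called *admissible*. It satisfies condition C5 of Chen and Chan (2016) and the moment requirements in their C1 and C2. An admissible model with independent normal errors is called *Gaussian*.

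Let $X$ and $Y$ have rows $x_t^\top$ and $y_t^\top$, and put $\hat\Gamma=X^\top X/n$. The least squares estimator satisfies

$$\hat C-C=\hat\Gamma^{-1}S_n/n,\qquad S_n=\sum_{t=1}^nx_te_t^\top.\tag{2}$$

By the ergodic theorem, $\hat\Gamma\to\Gamma=Ex_tx_t^\top>0$ and $\hat C\to C$ almost surely.

Given a rank bound $1\le r\le q$, let $\tilde C$ be the least squares estimator of rank at most $r$. Write its singular value layers as $\tilde d_k\tilde u_k\tilde v_k^\top=(\tilde c_{ijk})_{ij}$. For $\gamma>0$, the generalized RSSVD criterion is

$$\frac12\Big\|Y-X\sum_{k=1}^rC_k\Big\|_F^2+\sum_{k=1}^r\lambda_k\sum_{i,j}|\tilde c_{ijk}|^{-\gamma}|c_{ijk}|.\tag{3}$$

It is minimized over layers $C_k=(c_{ijk})_{ij}$ of rank at most one. An entry with infinite weight is set to zero.

## 3. Rules based on second moments

### 3.1. The class of rules

Fix $K\ge1$, put $t_b=\lfloor bn/K\rfloor$, and let $I_b=\{t_{b-1}+1,\dots,t_b\}$. Let $T_n(y)$ collect

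- the boundary observations $y_t$, for $t_b-h<t\le t_b$ and $0\le b\le K$;
- the sums $n^{-1/2}\sum_{t\in I_b}y_t$, for $1\le b\le K$;
- the sums $n^{-1/2}\sum_{t\in I_b}y_ty_{t-l}^\top$, for $1\le b\le K$ and $0\le l\le h$, keeping only the upper triangle when $l=0$.

A *$K$-block rule* is a sequence of measurable, possibly randomized, functions $\phi_n$ of $T_n$, with values in a countable set.

The statistic $T_n$ determines the Gram matrix of $(1,y_t^\top,x_t^\top)^\top$ on each block, because its entries differ from the unnormalized sums above only by terms in the boundary observations. Hence the one-block rules include information criteria and Gaussian likelihood ratio tests. They also include RSSVD with deterministic or BIC tuning, with or without centering and whitening. Cross validation on $K$ consecutive folds gives a $K$-block rule. No continuity of $\phi_n$ is assumed.

### 3.2. Theoretical properties

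We first state two lemmas. The first says that a deterministic signal cannot be reliably detected from $T_n$ if it moves the mean of $T_n$ to the right place. The second supplies such a signal. All proofs are in the appendix.

**Lemma 3.2.1.** Let $g$ follow a Gaussian model, and let $n\to\infty$ through any infinite set. Let $s_n\in\mathbb R^{q(n+h)}$ and $\mu_n$ be deterministic, with

$$\|s_n\|^2=O(n),\qquad \|ET_n(g+s_n)-\mu_n\|=O(1).$$

Let $Z$ be standard normal with the dimension of $T_n$. For any measurable functions $f_n$ with values in $[0,1]$,

$$Ef_n\{T_n(g+s_n)-\mu_n\}\to0\quad\text{if and only if}\quad Ef_n(Z)\to0.$$

Write $\Lambda(C,\Sigma)=(Ey_ty_{t-l}^\top)_{l=0}^h$ for the autocovariances of model (1). For a finitely supported sequence $\zeta$ in $\mathbb R^q$, write $\Lambda(\zeta)=(\sum_t\zeta_t\zeta_{t-l}^\top)_{l=0}^h$.

**Lemma 3.2.2.** Let $\mathcal D$ be a set of stable matrices, let $C$ be a stable matrix in its closure, and let $\Sigma>0$. There is an integer $L$ with the following property. For every $\varepsilon>0$ there are $C'\in\mathcal D$, $\Sigma'>0$, and $\zeta$ supported on $\{1,\dots,L\}$ such that

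$$\sum_t\|\zeta_t\|^2\le\varepsilon,\qquad \Lambda(C',\Sigma')=\Lambda(C,\Sigma)+\Lambda(\zeta).\tag{4}$$

**Theorem 3.2.1.** Let $\mathcal D$ be a set of stable matrices, $C$ a stable matrix in its closure, and $N$ an infinite set of sample sizes. Suppose a $K$-block rule satisfies $P(\phi_n=a)\to1$ along $N$ in every Gaussian model with coefficient matrix in $\mathcal D$. Then there is an admissible model with coefficient matrix $C$ in which

$$\limsup_{n\in N}P(\phi_n=a)=1.$$

The stable matrices form an open set. Matrices of any given rank above $r^*$, or any given order above $h^*$, accumulate at $C$. This gives the following consequence.

**Corollary 3.2.1.** Let $C$ be stable and $r^*<k\le q$. If a $K$-block rule estimates the rank consistently in Gaussian models of rank $k$, then $\limsup_nP(\phi_n=k)=1$ in some admissible model with coefficient matrix $C$. The same holds for any order $l$ with $h^*<l\le h$. In particular, no $K$-block rule is consistent for the rank, or for the order, in all admissible models.

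Sparsity does not help. The theorem applies with $C=0$ and with $\mathcal D$ the stable matrices having one nonzero entry in a known position.

## 4. How often least squares selection fails

### 4.1. Two selection rules

Let $c_n>0$ be a deterministic penalty and put $\tau_n=(c_n/n)^{1/2}$. We call the penalty regular if it satisfies the following condition.

**M3.** For large $n$, $c_n$ is nondecreasing and $c_n/n$ is nonincreasing, and $c_n/n\to0$.

The *information criterion* selects the rank and order by minimizing

$$n\log\operatorname{SSE}(k,l)+c_nk(lq+q-k)$$

over $(k,l)=(0,0)$ and $1\le k\le q$, $1\le l\le h$. Here $\operatorname{SSE}(k,l)$ is the least residual sum of squares among matrices of rank at most $k$ and order at most $l$. BIC corresponds to $c_n\asymp\log n$.

The *thresholding rule* retains the singular values of $\hat C$ above $\tau_n$. In the corresponding singular vectors, it retains the entries above $\tau_n$ in absolute value. It estimates the order by the last $l$ with $\|\hat A_l\|_F>\tau_n$.

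A rule *errs* if anything it reports is wrong. Statements about the supports of singular vectors assume that the nonzero singular values of $C$ are distinct.

### 4.2. Theoretical properties

The average of centered integrable variables can converge arbitrarily slowly. The summands of $S_n$ are in general only integrable, but their product form gives more.

**Proposition 4.2.1.** Under M1 and M2, let $H(u)=\sup_n n^{-1}P(\max_{k\le n}\|S_k\|_F>u)$. Then

$$\int_0^\infty H(u)\,du\le26\,\big(E\|x_1\|^2\,E\|e_1\|^2\big)^{1/2}.$$

**Lemma 4.2.1.** For every admissible model there is a constant $\varepsilon_0>0$ such that, almost surely for all large $n$, both rules are correct for every positive value of $\tau_n$ satisfying $\|\hat C-C\|_F/\varepsilon_0\le\tau_n\le\varepsilon_0$.

For a set $N$ of sample sizes, define

$$\mathcal J(N)=\{j\ge1:N\cap(2^{j-1},2^j]\ne\emptyset\},\qquad \omega(N)=\sum_{j\in\mathcal J(N)}\tau_{2^j}.$$

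**Theorem 4.2.1.** Suppose M3 holds, and consider either rule of section 4.1.

a. In every admissible model, the random set $N_{\rm err}$ of sample sizes at which the rule errs satisfies $\omega(N_{\rm err})<\infty$ almost surely.

b. Let $C$ be stable with $r^*<q$, and let $N$ be infinite. There is an admissible model with coefficient matrix $C$ in which the rule overestimates the rank with probability tending to one along $N$ if and only if $\omega(N)<\infty$. The errors can be chosen $h$-dependent, and normal given a scalar volatility process.

The upper logarithmic density of $N$ is $\limsup_m(\log m)^{-1}\sum_{n\in N,\,n\le m}1/n$.

**Corollary 4.2.1.** Suppose M3 holds, and consider either rule.

a. Some admissible model makes the rule overestimate the rank with probability tending to one if and only if $\sum_nc_n^{1/2}n^{-3/2}<\infty$.

b. If $\liminf_nc_n(\log n)^2/n>0$, then $N_{\rm err}$ almost surely has logarithmic density zero in every admissible model. Otherwise it almost surely has upper logarithmic density one in some admissible model.

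The same construction applies to criterion (3). When the rank is unknown, condition C3 of Chen and Chan (2016) calls for $\lambda_1=o(\sqrt n)$.

**Corollary 4.2.2.** For every $\gamma>0$ there is an admissible model with $C=0$, having finite moments of all orders below $(4+4\gamma)/(1+2\gamma)$, with the following property. Whenever $\lambda_1=O_p(\sqrt n)$, the probability that the point with all layers zero is a local minimizer of (3) tends to zero.

For their choice $\gamma=2$, the method therefore finds a spurious layer in a white noise that has all moments of order below $12/5$.

## 5. Restoring consistency

Put $\ell_n=n^{-1}\max_{1\le t\le n}\|x_t\|^2$. This has the order of the largest leverage in the regression.

**Theorem 5.1.** Under M1 and M2, $\ell_n\to0$ almost surely and $\|\hat C-C\|_F=O_p(\ell_n^{1/2})$. Moreover:

a. If $\bar\ell_n$ is any statistic with $\ell_n\le\bar\ell_n\to_p0$, both rules of section 4.1 with $\tau_n=\bar\ell_n^{1/4}$ are correct with probability tending to one.

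b. Suppose the nonzero singular values of $C$ are distinct, $r\ge r^*$, and $\lambda_k=n\ell_n^{\gamma/2}$ for all $k$. With probability tending to one, every global minimizer of (3) has exactly $r^*$ nonzero layers, and their sum has rank $r^*$ and order $h^*$.

For $\gamma=2$, the tuning in (b) is simply $\lambda_k=\max_t\|x_t\|^2$. Part (a) shows that the restriction to a fixed number of blocks in Theorem 3.2.1 is exact.

**Corollary 5.1.** Let $1\le K_n\le n$ be deterministic. A rule that uses $K_n$ blocks at sample size $n$ and is consistent for the rank in every admissible model exists if and only if $K_n\to\infty$. The same holds for the order.

## 6. Discussion

The time-series statement of Chen and Chan (2016) cannot be obtained in its full generality by changing the penalty, the adaptive weights, or a tuning method based on second moments. One must strengthen the assumptions or use more of the data. Independent or conditionally homoskedastic errors give $x_te_t^\top$ finite variance, and our counterexamples do not concern those cases.

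Theorem 3.2.1 is specific to the class in which only the variance is assumed finite. If $E\|e_t\|^{2+\varepsilon}<\infty$, then $\ell_n$ decays polynomially, so Theorem 5.1 and Lemma 4.2.1 make $c_n=n/(\log n)^2$ consistent. Corollary 4.2.2 shows that the usual RSSVD tuning can still fail there.

Our lower bound does not cover a growing maximal lag, cross validation with randomly assigned folds, or procedures using fourth sample moments. For criterion (3) we have proved recovery of the rank and order only. Recovery of the singular vector supports is proved for thresholding.

## Appendix: Proofs

Throughout, $c$ denotes positive constants that do not depend on $n$, and $\delta=\|\hat C-C\|_F$. Bounds that use $\hat\Gamma\to\Gamma$ hold almost surely for all large $n$. We use two published results on polynomials in finitely many independent standard normal variables.

**(F1)** (Nourdin et al. 2013, Theorem 4.1.) Let $F_n$ be vectors of fixed dimension at least two, whose coordinates are centered polynomials of bounded degree. Let $\nabla F_n$ be the Jacobian matrix. If $F_n$ converges in law and $\inf_nE\det(\nabla F_n\nabla F_n^\top)>0$, then $F_n$ converges in total variation.

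**(F2)** (Carbery and Wright 2001, Theorem 8.) If $Q$ is a nonzero polynomial of degree at most two, then $P\{|Q|\le\varepsilon(EQ^2)^{1/2}\}\le c\sqrt\varepsilon$, with $c$ universal.

**Proof of Lemma 3.2.1.** Split a unit vector $\theta=(\theta_1,\theta_2)$ according to the linear and quadratic coordinates of $T_n$. Write $\theta^\top T_n(y)=y^\top By+\beta^\top y$, with $B$ symmetric. For large $n$, uniformly in $\theta$,

$$\|\beta\|\asymp\|\theta_1\|,\qquad\|B\|_F\asymp\|\theta_2\|,\qquad\|B\|_{\rm op}\le cn^{-1/2}\|\theta_2\|.\tag{5}$$

The first relation holds because the coefficient vectors of the linear coordinates are asymptotically orthogonal, with norms of order one. The second holds because distinct quadratic coordinates involve disjoint sets of monomials. The third holds because $B$ is banded.

The spectral density of $g$ is bounded above and below. Hence the stacked sample is $g=\Omega^{1/2}z$, with $z$ standard normal and the eigenvalues of $\Omega$ of order one. Let $F_n=T_n(g+s_n)-ET_n(g+s_n)$. Then

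$$\theta^\top F_n=z^\top\bar Bz-\operatorname{tr}\bar B+\bar\beta^\top z,\qquad \bar B=\Omega^{1/2}B\Omega^{1/2},\quad\bar\beta=\Omega^{1/2}(\beta+2Bs_n).$$

By (5), $\|Bs_n\|\le c\|\theta_2\|$. Thus $\|\theta_2\|\le c\|\bar B\|_F$ and $\|\theta_1\|\le c\|\bar\beta\|+c\|\theta_2\|$, while $\|\bar B\|_F$ and $\|\bar\beta\|$ are bounded. Therefore

$$\operatorname{Var}(\theta^\top F_n)=2\|\bar B\|_F^2+\|\bar\beta\|^2\asymp1.$$

For $k\ge3$, the $k$th cumulant of $\theta^\top F_n$ is

$$2^{k-1}(k-1)!\operatorname{tr}\bar B^k+2^{k-3}k!\,\bar\beta^\top\bar B^{k-2}\bar\beta=O(n^{1-k/2}).$$

So $F_n$ has a nonsingular normal limit along any subsequence on which its covariance converges.

Next, $\theta^\top\nabla F_n\nabla F_n^\top\theta=\|2\bar Bz+\bar\beta\|^2$. This has mean $4\|\bar B\|_F^2+\|\bar\beta\|^2\asymp1$ and variance $32\operatorname{tr}\bar B^4+16\|\bar B\bar\beta\|^2=O(1/n)$. By polarization, $\nabla F_n\nabla F_n^\top$ differs from its mean by $o_p(1)$. Its expected determinant is therefore bounded away from zero for large $n$.

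By (F1), every subsequence has a further subsequence along which $T_n(g+s_n)-\mu_n$ converges in total variation to a nonsingular normal law. That law and the law of $Z$ are mutually absolutely continuous, which proves both implications. ∎

**Proof of Lemma 3.2.2.** Work in the space of tuples consisting of one symmetric $q\times q$ matrix and $h$ arbitrary $q\times q$ matrices. The set $\mathcal K$ of all $\Lambda(\zeta)$ is a convex cone, since sequences can be rescaled and concatenated with $h$ zeros between them.

The closure of $\mathcal K$ contains $\Lambda(C',\Sigma')$ for every stable $C'$ and $\Sigma'>0$. To see this, truncate and concatenate the $q$ column sequences of $(\Psi'_j\Sigma'^{1/2})_{j\ge0}$, where $\Psi'$ is the filter of $C'$.

The map $(C',\Sigma')\mapsto\Lambda(C',\Sigma')$ is continuous, and it is injective by the Yule–Walker equations. Its domain is open and has the same dimension as its target. Its image is therefore open, by invariance of domain. A convex set has the same interior as its closure, so $\Lambda(C,\Sigma)$ is interior to a simplex $\Delta$ with vertices in $\mathcal K$.

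Concatenating rescaled representatives of the vertices shows that every element of $w\Delta$, $w>0$, equals $\Lambda(\zeta)$ for some $\zeta$ supported on $\{1,\dots,L\}$. Here $L$ depends only on $\Delta$. Taking the trace at lag zero gives $\sum_t\|\zeta_t\|^2\le cw$.

Choose $w\le\varepsilon/c$ and $\Sigma'=(1+w)\Sigma$. As $C'\to C$ within $\mathcal D$,

$$\Lambda(C',\Sigma')-\Lambda(C,\Sigma)\to w\Lambda(C,\Sigma).$$

The difference thus lies in $w\Delta$ for some $C'\in\mathcal D$. ∎

**Proof of Theorem 3.2.1.** Let $z_t$ be independent $N(0,I_q)$ vectors. We construct processes $\eta_1,\eta_2,\dots$, independent of each other and of $z$, and sample sizes $n_1<n_2<\cdots$ in $N$. Put $n_0=1$. The model at stage $k$ has coefficient matrix $C$, errors $z_t+\sum_{i\le k}\eta_{i,t}$, and error covariance $\Sigma_k$. Suppose the first $k-1$ processes, each of the form (6) below, have been chosen. Constants may depend on the stage.

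*Step 1: the next process.* Obtain $L$ from Lemma 3.2.2 with $\Sigma=\Sigma_{k-1}$, and put $\pi=2^{-k}/\{K(L+h)\}$. Choose $C'$, $\Sigma'$, and $\zeta$ as in (4), with $\zeta$ so small that

$$\xi_t=\zeta_t-\sum_{l=1}^hA_l\zeta_{t-l}$$

satisfies $\sum_t\|\xi_t\|^2\le2^{-k}\pi$. The sequence $\xi$ is supported on $\{1,\dots,L+h\}$, and $\Psi*\xi=\zeta$.

Let $\chi_t$ be independent variables equal to $1$ with probability $1-\pi$ and to $1-1/\pi$ otherwise. Then $E\chi_t=0$ and $E\chi_t^2\le1/\pi$.

For large $n\in N$, put $\nu=\lfloor n/K\rfloor$. Let $J_t$ be an independent stationary Markov chain on $\{1,\dots,\nu\}$. It advances cyclically by one with probability $1-\nu^{-2}$ and is otherwise redrawn uniformly. Define

$$\eta_{k,t}=\sqrt\nu\,\chi_t\,\xi_{J_t}.\tag{6}$$

Since $J_t$ is uniform, $E\|\eta_{k,t}\|^2\le2^{-k}$, whatever the value of $n$. The stage $k$ series is

$$y=g+s'+s'',\qquad g=\Psi*z,\quad s'=\Psi*\sum_{i<k}\eta_i,\quad s''=\Psi*\eta_k.$$

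Only the law of $s''$ depends on $n$. Put $s=s'+s''$.

*Step 2: the conditional mean of $T_n$.* Define $m\in\{0,\dots,\nu-1\}$ by $J_1+m\equiv1\pmod\nu$. Let $\mathcal E_n$ be the event that

1. the chain is not redrawn at any time in $[-\nu,n]$;
2. $\sqrt\nu\le m\le\nu-\sqrt\nu$;
3. $\chi_t=1$ at the times $t=m+(b-1)\nu+i$, for $1\le b\le K$ and $1\le i\le L+h$.

The first two requirements hold with probability tending to one, so $\liminf P(\mathcal E_n)\ge1-2^{-k}$.

On $\mathcal E_n$, the only nonzero values of $\eta_k$ up to time $n$, apart from those listed in the third requirement, occur by time $L+h-\sqrt\nu$. They are $O(\sqrt\nu)$. Hence, uniformly for $1-h\le t\le n$,

$$s''_t=\sqrt\nu\sum_{b=1}^K\zeta_{t-m-(b-1)\nu}+O\big(\sqrt\nu\,\rho^{\sqrt\nu}\big).\tag{7}$$

For large $n$, each block contains exactly one copy of $\sqrt\nu\,\zeta$, at distance more than $h$ from its boundaries.

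The process $s'$ is bounded, centered, and stationary. The earlier $\eta_i$ are functions of a finite Markov chain with positive transition probabilities, which mixes geometrically. Truncating the filter $\Psi$ at half the lag shows that the autocovariances of $s'_t$ and of $s'_ts_{t-l}'^\top$ decay geometrically. Thus $T_n(s')-ET_n(s')=O_p(1)$. By (7) and the boundedness of $s'$, the cross products of $s'$ and $s''$ contribute $O(1)$ to $T_n(s)$ on $\mathcal E_n$.

Now $E\{T_n(y)\mid s\}=ET_n(g)+T_n(s)$. On $\mathcal E_n$ its linear coordinates are $O_p(1)$, and its quadratic coordinates for block $b$ are

$$n^{-1/2}\{|I_b|\Lambda(C,\Sigma_{k-1})+\nu\Lambda(\zeta)\}+O_p(1)=n^{-1/2}|I_b|\Lambda(C',\Sigma')+O_p(1).$$

The equality uses (4) and $|I_b|-\nu\in\{0,1\}$. Let $g'$ follow the Gaussian model $(C',\Sigma')$, and put $\mu_n=ET_n(g')$. We have shown that, on $\mathcal E_n$,

$$\sum_{t=1-h}^n\|s_t\|^2=O(n),\qquad E\{T_n(y)\mid s\}-\mu_n=O_p(1).\tag{8}$$

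*Step 3: the choice of $n_k$.* Let $f_n(v)$ be the probability that the rule does not return $a$ on input $v+\mu_n$. By hypothesis, $Ef_n\{T_n(g')-\mu_n\}\to0$. Lemma 3.2.1, applied to $g'$ with zero signal, gives $Ef_n(Z)\to0$.

Now apply the lemma to $g$. For each fixed $M$, it gives $Ef_n\{T_n(g+s_n)-\mu_n\}\to0$ uniformly over deterministic signals with

$$\|s_n\|^2\le Mn,\qquad\|ET_n(g+s_n)-\mu_n\|\le M.$$

Indeed, a failure of uniformity would produce a subsequence contradicting the lemma. Condition on $s$, which is independent of $g$, use (8), and let $M\to\infty$. At stage $k$ we obtain

$$\limsup_{n\in N}P(\phi_n\ne a)\le2^{-k}.$$

On the fixed window $1-h\le t\le n_{k-1}$, the first two requirements of $\mathcal E_n$ alone give $s''\to_p0$. On this window $g$ has a nonsingular normal law. The total variation distance between the laws of stages $k$ and $k-1$ on the window therefore tends to zero.

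Choose $n_k>n_{k-1}$ in $N$ so that this distance is at most $2^{-k}$ and $P(\phi_{n_k}\ne a)\le2^{1-k}$ at stage $k$. This fixes $\eta_k$.

*Step 4: the limit.* The series $e_t=z_t+\sum_k\eta_{k,t}$ has independent centered terms with summable variances. It converges almost surely and in $L^2$, and its covariance is finite and at least $I_q$.

The process $e$ is a stationary function of countably many independent mixing processes, so it is ergodic. Given all the Markov chains $J$, the $e_t$ are independent and centered. Hence M1 and M2 hold.

The stagewise series converge in $L^2$ to $\Psi*e$. On the window ending at $n_k$, the limit law is thus within $\sum_{i>k}2^{-i}=2^{-k}$ of the stage $k$ law in total variation. In the limit model, $P(\phi_{n_k}\ne a)\le3\cdot2^{-k}$. ∎

**Proof of Proposition 4.2.1.** Put $R=\max(\|x_1\|,\|e_1\|)$ and $m=\sqrt u$. Define

$$x_t'=x_t1\{\|x_t\|\le m\},\qquad e_t'=e_t1\{\|e_t\|\le m\}-E\big(e_t1\{\|e_t\|\le m\}\mid\mathcal F_{t-1}\big),$$

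and $e_t''=e_t-e_t'$. By M2, $e_t''$ equals $e_t1\{\|e_t\|>m\}$ minus its conditional mean. Hence $E\|e_t''\|\le2ER1\{R>m\}$.

The probability that $x_t'\ne x_t$ for some $t\le n$ is at most $nP(R>m)$. Since $x_t'$ is $\mathcal F_{t-1}$-measurable, Doob's inequality gives

$$P\Big(\max_{k\le n}\Big\|\sum_{t\le k}x_t'e_t'^\top\Big\|_F>u/2\Big)\le4nu^{-2}ER^41\{R\le m\}.$$

Markov's inequality gives

$$P\Big(\sum_{t\le n}\|x_t'\|\,\|e_t''\|>u/2\Big)\le4nu^{-1/2}ER1\{R>m\}.$$

Therefore

$$H(u)\le P(R^2>u)+4u^{-2}ER^41\{R^2\le u\}+4u^{-1/2}ER1\{R^2>u\}.$$

The right side integrates to $(1+4+8)ER^2\le13(E\|x_1\|^2+E\|e_1\|^2)$. The argument applies equally to $(wx_t,e_t/w)$ for any $w>0$, which leaves $S_n$ unchanged. Minimizing over $w$ completes the proof. ∎

**Proof of Lemma 4.2.1.** The singular values and lag blocks of $\hat C$ are within $\delta$ of those of $C$. For simple nonzero singular values and small $\delta$, the singular vectors are within $c\delta$ up to sign (Wedin 1972). If $\varepsilon_0$ is small enough, every true zero is therefore estimated below $\tau_n$ and every nonzero quantity above it. This proves the claim for thresholding.

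For the information criterion, use

$$n^{-1}\|Y-XB\|_F^2=n^{-1}\|Y-X\hat C\|_F^2+\operatorname{tr}\{(B-\hat C)^\top\hat\Gamma(B-\hat C)\}.\tag{9}$$

The first term on the right tends to $\operatorname{tr}\Sigma>0$. A candidate model that excludes $C$ is closed, so its $\log\operatorname{SSE}$ eventually exceeds that of $(r^*,h^*)$ by a positive constant. It is rejected when $\tau_n\le\varepsilon_0$ and $\varepsilon_0$ is small.

Among candidates containing $C$, the values of $\log\operatorname{SSE}$ differ by at most $c\delta^2\le c\varepsilon_0^2\tau_n^2$. The integer $k(lq+q-k)$ is uniquely smallest among them at $(r^*,h^*)$. This pair is selected if $c\varepsilon_0^2<1$. ∎

**Proof of Theorem 4.2.1.** (a) Put $u_j=2^j\tau_{2^j}$. By M3, $u_j\ge\sqrt2\,u_{j-1}$ for large $j$, and hence $u_j\le4(u_j-u_{j-1})$. For $\varepsilon>0$, let

$$\mathcal G_j=\Big\{\max_{k\le2^j}\|S_k\|_F>\varepsilon u_j\Big\}.$$

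Since $H$ is nonincreasing,

$$\tau_{2^j}P(\mathcal G_j)\le u_jH(\varepsilon u_j)\le\frac4\varepsilon\int_{\varepsilon u_{j-1}}^{\varepsilon u_j}H(u)\,du.$$

Proposition 4.2.1 gives $\sum_j\tau_{2^j}1_{\mathcal G_j}<\infty$ almost surely. Outside $\mathcal G_j$, equation (2) gives $\delta\le2\varepsilon\|\hat\Gamma^{-1}\|_{\rm op}\tau_n$ for all $n\in(2^{j-1},2^j]$. Choose $\varepsilon$ small and apply Lemma 4.2.1.

(b) *Necessity.* Let $\mathcal G_j'$ be the event that the rank is wrong at some $n\in(2^{j-1},2^j]$. By (a), there is $M$ such that $\mathcal A=\{\sum_j\tau_{2^j}1_{\mathcal G_j'}\le M\}$ has probability at least $1/2$. Then $\sum_j\tau_{2^j}P(\mathcal G_j'\cap\mathcal A)\le M$. If the error probability tends to one along $N$, then $P(\mathcal G_j'\cap\mathcal A)\ge1/4$ for all large $j\in\mathcal J(N)$. Hence $\omega(N)<\infty$.

*Sufficiency.* Choose $L_j\to\infty$ with $1\le L_j\le2^j$ and $\sum_{j\in\mathcal J(N)}L_j^2\tau_{2^j}<\infty$. Let $W_t$ be independent copies of

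$$W=\sum_{j\in\mathcal J(N)}L_j2^j\tau_{2^j}b_j,\tag{10}$$

where the $b_j$ are independent Bernoulli variables with means $L_j2^{-j}$. Then $EW<\infty$. With independent $N(0,I_q)$ vectors $z_t$, put

$$e_t=\sigma_tz_t,\qquad\sigma_t^2=1+W_t+\dots+W_{t-h},\qquad V_n^2=\sum_{t=1}^n\sigma_t^4\ge n.$$

These errors are $h$-dependent and satisfy M1 and M2. For large $n\in N\cap(2^{j-1},2^j]$, with probability at least $1-e^{-L_j/2}$,

$$V_n\ge\max_{1\le t\le n}W_t\ge L_j2^j\tau_{2^j}\ge L_jn\tau_n.\tag{11}$$

It remains to compare $V_n/n$ with the first spurious singular value of $\hat C$.

Given $\sigma$, the summands of $S_n$ are orthogonal. Thus

$$E(\|S_n\|_F^2\mid\sigma)\le c\sum_{t=1}^n\sigma_t^2\sum_{i\ge1}\rho^i\sigma_{t-i}^2\le cV_n^2+O_p(1).$$

The terms with $t-i\ge1$ are bounded by the Cauchy–Schwarz inequality, and the others have a finite sum almost surely. Hence $\|S_n\|_F=O_p(V_n)$ and $\delta=O_p(V_n/n)$.

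Choose unit vectors $u,v$ with $u^\top C=0$ and $Cv=0$, and put $a=\Gamma^{-1}u$. Given $\sigma$, the vector $x_t$ is a fixed invertible linear transform of $(e_{t-1},\dots,e_{t-h})$ plus an independent remainder. Also, $\sigma_{t-i}^2\ge1+W_{t-h}$ for $0\le i\le h$. Therefore

$$E\{(a^\top S_nv)^2\mid\sigma\}\ge c\sum_{t=1}^n(1+W_{t-h})^2\ge cV_n^2-O_p(1).$$

Given $\sigma$, the variable $a^\top S_nv$ is quadratic in the normal vector $(x_1,z_1,\dots,z_n)$. By (F2), $|a^\top S_nv|/V_n$ is bounded away from zero in probability. By (2),

$$u^\top\hat Cv=a^\top S_nv/n+o_p(V_n/n).$$

Let $B$ be the rank-$r^*$ truncation of the singular value decomposition of $\hat C$, so that $\|B-C\|_F\le2\delta$. Partition $B$ in the singular bases of $C$, with leading block of size $r^*$. For small $\delta$, its rank forces $B_{22}=B_{21}B_{11}^{-1}B_{12}$. Hence $|u^\top Bv|\le c\delta^2=o_p(V_n/n)$. This also holds when $r^*=0$, since then $B=0$.

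The $(r^*+1)$th singular value of $\hat C$ thus satisfies

$$\hat d_{r^*+1}\ge|u^\top(\hat C-B)v|=|a^\top S_nv|/n+o_p(V_n/n).$$

By (11), $\hat d_{r^*+1}/\tau_n\to_p\infty$ along $N$, so thresholding overestimates the rank.

Since $\hat d_{r^*+1}\to0$, equation (9) gives, for every $k\le r^*$,

$$\log\operatorname{SSE}(k,l)-\log\operatorname{SSE}(q,h)\ge c\hat d_{r^*+1}^2.$$

With probability tending to one along $N$, the information criterion therefore prefers $(q,h)$ to every such candidate. ∎

**Proof of Corollary 4.2.1.** Part (a) follows by taking $N$ to be all positive integers. By Cauchy condensation, $\sum_j\tau_{2^j}$ and $\sum_n\tau_n/n$ converge together.

For (b), suppose first that $\liminf\tau_n\log n>0$. Theorem 4.2.1(a) gives $\sum_{j\in\mathcal J(N_{\rm err})}1/j<\infty$ almost surely. By Kronecker's lemma, $\mathcal J(N_{\rm err})$ has natural density zero. Each dyadic interval has harmonic mass at most $\log2$, so $N_{\rm err}$ has logarithmic density zero.

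Otherwise, choose $j_k\uparrow\infty$ with $j_k\tau_{2^{j_k}}\le4^{-k}$. Let $N$ be the union of the dyadic intervals whose indices lie in $\bigcup_k[j_k,2^kj_k]$. Then $\omega(N)\le\sum_k2^{-k}$. In the model of Theorem 4.2.1(b) with $C=0$, consider the harmonic-weighted proportion of errors up to $2^{2^kj_k}$. It is at most one and its expectation tends to one. Its limit superior is therefore one almost surely. ∎

**Proof of Corollary 4.2.2.** Use construction (10) with $C=0$, all sample sizes, $L_j=j$, and $\tau_n=n^{-\kappa}$, where $\kappa=1/(2+2\gamma)$. For $\alpha\ge2$, Minkowski's inequality gives

$$\|W\|_{\alpha/2}\le\sum_jj\,2^{j(1-\kappa)}(j2^{-j})^{2/\alpha}.$$

This is finite for $\alpha<2/(1-\kappa)=(4+4\gamma)/(1+2\gamma)$. The proof of Theorem 4.2.1(b) gives $n^\kappa\hat d_1\to_p\infty$.

Recall that $\tilde C=\hat C\Pi$, where $\Pi$ projects onto the leading $r$ right singular vectors of $X\hat C$. Hence $\tilde d_1\asymp\hat d_1$ and $\hat C\tilde v_1=\tilde d_1\tilde u_1$. With $G=X^\top Y$,

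$$\sum_{i,j}G_{ij}\tilde c_{ij1}=\tilde d_1^2\|X\tilde u_1\|^2\ge cn\tilde d_1^2.$$

All entries satisfy $|G_{ij}|\le cn\tilde d_1$ and $|\tilde c_{ij1}|\le\tilde d_1$. Some pair $(i,j)$ must therefore attain both orders of magnitude. For this pair, with probability tending to one,

$$|G_{ij}|\,|\tilde c_{ij1}|^\gamma\ge cn\tilde d_1^{1+\gamma}>\lambda_1.$$

Moving only the $(i,j)$ entry of the first layer slightly, in the direction of the sign of $G_{ij}$, then decreases (3). ∎

**Proof of Theorem 5.1.** The ergodic theorem gives $\|x_n\|^2/n\to0$, and hence $\ell_n\to0$ almost surely.

Put $M_t=\max_{1\le s\le t}\|x_s\|$ and $U_k=\sum_{t\le k}M_t^{-1}x_te_t^\top$, with $0/0=0$. This is a martingale, and Doob's inequality gives $E\max_{k\le n}\|U_k\|_F^2\le4n\operatorname{tr}\Sigma$. Summation by parts yields

$$\|S_n\|_F\le2M_n\max_{k\le n}\|U_k\|_F.$$

Thus $\delta=O_p(\ell_n^{1/2})$. Part (a) now follows from Lemma 4.2.1.

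For (b), equation (9) and $r\ge r^*$ give $\|\tilde C-C\|_F\le c\delta$. The weights on the nonzero entries of the true layers have finite limits. The penalty at those layers is therefore $O(n\ell_n^{\gamma/2})=o(n)$. Let $B$ be the sum of the layers of a global minimizer. Comparison with the true layers shows that $B\to C$ and $\bar G=X^\top(Y-XB)/n\to0$, uniformly over minimizers.

Suppose that $k>r^*$, or that row $i$ of $C$ is zero. Then $|\tilde c_{ijk}|\le c\delta$ for all $j$. In the first case this follows from $\tilde d_k\le c\delta$. In the second it follows from $\tilde d_k\tilde u_{ik}=(\tilde C\tilde v_k)_i$.

Rescaling row $i$ of layer $k$ preserves the rank constraint. Optimality therefore requires

$$\sum_j\bar G_{ij}c_{ijk}=\ell_n^{\gamma/2}\sum_j|\tilde c_{ijk}|^{-\gamma}|c_{ijk}|.$$

If that row is nonzero, then $\max_j|\bar G_{ij}|\ge c(\ell_n^{1/2}/\delta)^\gamma$. The left side tends to zero, while the right side is bounded away from zero in probability.

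With probability tending to one, all redundant layers therefore vanish, and every zero row of $C$ is zero in $B$. Since $B\to C$, its rank and order are then exactly $r^*$ and $h^*$. ∎

**Proof of Corollary 5.1.** If $K_n\not\to\infty$, then $K_n$ equals some $K$ on an infinite set $N$. Apply Theorem 3.2.1 with $C=0$ and with $\mathcal D$ the stable matrices of rank one and order one.

If $K_n\to\infty$, put $\bar\ell_n=\max_bn^{-1}\sum_{t\in I_b}\|x_t\|^2$. This is a function of $T_n$, and it is at least $\ell_n$. The ergodic theorem gives

$$\max_{k\le n}\Big|\sum_{t\le k}\big(\|x_t\|^2-E\|x_1\|^2\big)\Big|=o(n)$$

almost surely. Hence $\bar\ell_n\le E\|x_1\|^2/K_n+o(1)\to0$, and Theorem 5.1(a) applies. ∎
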